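# A Short Proof of the Swap Bound for K-Means on Binary Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Tatti's bound for p-swap search in K-means. If the data is binary, the distance is Euclidean, and the candidate centres lie in the unit cube, then a local optimum costs at most $3+\frac{2}{p}$ times as much as any $k$ candidates. The proof needs no system of weighted swaps, and the competing centres need not be centroids. We also show that, for suitable candidate sets, the constant $3+\frac{2}{p}$ is sharp for every $p$.

## 1 Introduction

The K-means problem asks for $k$ centres minimising the total squared distance from the data points to their closest centres. The p-swap search picks the centres from a candidate set $U$, and exchanges up to $p$ of them at a time for as long as this lowers the cost. Its local optima are within a factor $3+\frac2p$ of the optimum for K-median [2], and within $\left(3+\frac2p\right)^2$ for K-means [7]. Tatti [9] showed that the square can be dropped if the data is binary.

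The proof in [9] imports its combinatorial part from Kanungo et al. [7]. There the local solution is partitioned into blocks, and each block is matched with equally many optimal centres. A small block is swapped as a whole. A block of size $m>p$ is handled by $m(m-1)$ single swaps of weight $1/(m-1)$, and one then checks the total weight on every centre. This construction goes back to Arya et al. [2]. It remains in the simplified analysis of Gupta and Tangwongsan [6], the simplest that we know of, and in later work such as [3].

In this paper we do without the construction. Whenever a swap needs room, we remove the *same* cheapest spare centres and bound their loss by the mean loss of all spare centres. The spare centres therefore never have to be shared out among blocks, and the swaps carry no weights. We also replace the geometric part of [9], which passes through centroids and their closest centres, by one average over pairs of data points. As a result, the bound holds against any $k$ candidates, whether or not they are the means of their clusters.

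Several ingredients come from earlier work. The reassignment in Lemma 2 and the case split at size $p$ are standard [2, 6, 7]. Inequality (1) is the easy case, with two binary points, of Tatti's triangle inequality. Averaging over the points of an optimal cluster is familiar from [1], and is used for a similar purpose in K-median in [4, Corollary 1.5]. For single swaps, removing the cheapest spare centre appears in the analyses of Lattanzi and Sohler [8] and Choo et al. [5]. Our observation is that this idea extends to p-swaps and gives the exact constant.

The proof occupies Sections 2 and 3 and relies on no outside result. Section 4 is independent of it, and raises the lower bound of [9] from $3-\epsilon$ to $3+\frac2p-\epsilon$.

## 2 Averaging Lemma

We first show that a whole cluster of binary points can be moved cheaply to a single centre. Throughout, $d$ is the Euclidean distance, $S\subseteq[0,1]^n$ is a finite non-empty set of centres, and $s_t$ is a fixed element of $S$ closest to $t$. Data points may be repeated.

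**Lemma 1.** *Let $V$ be a finite collection of binary vectors and let $o\in\mathbb R^n$. There is $s\in S$ such that*

$$\sum_{t\in V}\left(d^2(t,s)-d^2(t,s_t)\right)\le 2\sum_{t\in V}d^2(t,o).$$

*Proof.* We may assume that $V$ is not empty. For $t,u\in V$ we have

$$d^2(t,s_u)-d^2(u,s_u)\le d^2(t,u). \tag{1}$$

Indeed, a coordinate where $t$ and $u$ agree adds $0$ to both sides. Any other coordinate adds at most $1$ to the left and exactly $1$ to the right. Summing (1) over all ordered pairs, and expanding $t-u=(t-o)-(u-o)$, gives

$$\sum_{u\in V}\sum_{t\in V}\left(d^2(t,s_u)-d^2(t,s_t)\right)\le \sum_{t,u\in V}d^2(t,u)=2|V|\sum_{t\in V}d^2(t,o)-2\Big\|\sum_{t\in V}(t-o)\Big\|^2 .$$

Hence $s=s_u$ works for at least one of the $|V|$ choices of $u$. □

## 3 Bound for Stable Sets

Let $D$ be a finite data set and let $U$ be a candidate set, finite or infinite. The cost of a set $X$ of centres is

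$$C(X)=\sum_{t\in D}\min_{x\in X}d^2(t,x).$$

Let $p\ge1$ be an integer. A set $S\subseteq U$ of size $k$ is *p-stable* if no swap of at most $p$ centres improves it, that is, if $C(T)\ge C(S)$ whenever $T\subseteq U$, $|T|=k$ and $|T\setminus S|\le p$. The same then holds when $|T|<k$, since filling $T$ up with elements of $S$ cannot raise its cost.

**Theorem 1.** *Let $D$ consist of binary vectors, let $U\subseteq[0,1]^n$, and let $S\subseteq U$ be a p-stable set of size $k$. Then for every $O\subseteq U$ of size $k$, and in particular for an optimal one,*

$$C(S)\le\left(3+\frac2p\right)C(O).$$

For each $t\in D$, fix a closest centre $o_t\in O$. For each $o\in O$, let $\pi(o)\in S$ be a centre given by Lemma 1 for $o$ and its cluster $\{t \mid o_t=o\}$. Define the *gain* of $B\subseteq O$ and the *loss* of $A\subseteq S$ by

$$G(B)=\sum_{t:\,o_t\in B}\left(d^2(t,s_t)-d^2(t,o_t)\right),\qquad L(A)=\sum_{t:\,s_t\in A}\left(d^2(t,\pi(o_t))-d^2(t,s_t)\right).$$

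Both are additive over disjoint sets, and every term of $L$ is non-negative because $s_t$ is closest to $t$ in $S$. The definition of $G$, and Lemma 1 summed over the clusters, give

$$G(O)=C(S)-C(O),\qquad L(S)\le 2C(O). \tag{2}$$

Stability enters only through the following lemma.

**Lemma 2.** *If $A\subseteq S$ and $B\subseteq O$ satisfy $|A|=|B|\le p$ and $\pi^{-1}(A)\subseteq B$, then $G(B)\le L(A)$.*

*Proof.* We assign the data to $T=(S\setminus A)\cup B$. If $o_t\in B$, send $t$ to $o_t$. Otherwise $\pi(o_t)\notin A$, so we can send $t$ to $\pi(o_t)$ if $s_t\in A$, and leave it at $s_t$ if not. Since the terms of $L$ are non-negative, this shows that $C(T)\le C(S)-G(B)+L(A)$. By stability, $C(T)\ge C(S)$. □

*Proof of Theorem 1.* Call the centres in $Z=S\setminus\pi(O)$ *spare*, and let $\lambda\ge0$ be their mean loss, with $\lambda=0$ if $Z$ is empty. For $0\le j\le|Z|$, let $Z_j$ consist of $j$ spare centres of smallest loss, so that $L(Z_j)\le j\lambda$. Writing $m_s=|\pi^{-1}(s)|$, we have

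$$\sum_{s\in\pi(O)}(m_s-1)=k-|\pi(O)|=|Z|. \tag{3}$$

In particular $m_s-1\le|Z|$, so the sets $Z_j$ used below exist. We claim that every $s\in\pi(O)$ satisfies

$$G\left(\pi^{-1}(s)\right)\le L(\{s\})+\left(1+\frac1p\right)(m_s-1)\lambda. \tag{4}$$

If $m_s\le p$, this follows from Lemma 2 with $A=\{s\}\cup Z_{m_s-1}$ and $B=\pi^{-1}(s)$. If $m_s>p$, Lemma 2 with $A=Z_1$ shows that each single $o$ has gain at most $\lambda$. The left side of (4) is then at most $m_s\lambda$, and $m_s\le\left(1+\frac1p\right)(m_s-1)$.

Summing (4) over $s\in\pi(O)$ and using (3) and (2), we obtain

$$C(S)-C(O)\le L(\pi(O))+\left(1+\frac1p\right)L(Z)\le\left(1+\frac1p\right)L(S)\le\left(2+\frac2p\right)C(O). \qquad\square$$

**Remark.** As in [9], we have taken the candidates from the unit cube, but we used this only for the centres $s_u$ in (1). The theorem therefore also holds for $U=\mathbb R^n$. In that case stability forces every $s_u$ into the cube. Otherwise, clipping its coordinates to $[0,1]$ would bring it strictly closer to every data point and lower the cost.

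## 4 A matching example

Given $p$ and $\epsilon>0$, we construct binary data, a candidate set in the unit cube, and a p-stable set whose cost is at least $3+\frac2p-\epsilon$ times the optimum. We combine the grid of [9] with stars of $p+1$ points, a device from the K-median example of [2].

Take integers $a>p$ and $q\ge1$, and put $b=a+qp$ and $w=2(a-p)$. Choose the following binary vectors, all with pairwise disjoint supports:

- $e_1,\dots,e_a$ and $f_1,\dots,f_b$, each having a single one;
- $h_g$ and $y_{g,l}$ for $1\le g\le q$ and $0\le l\le p$, each having $w$ ones.

The data consists of the *grid points* $e_i+f_j$ and the *star points* $h_g+y_{g,l}$. Let $\bar e$ and $\bar f$ be the means of the $e_i$ and of the $f_j$, and set

$$S=\{\bar e+f_j\}_j\cup\{h_g\}_g,\qquad O=\{e_i+\bar f\}_i\cup\{h_g+y_{g,l}\}_{g,l},\qquad U=S\cup O.$$

Both $S$ and $O$ have $k=b+q=a+q(p+1)$ elements.

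The squared distance from a grid point $e_i+f_j$ is $1-\frac1a$ to $\bar e+f_j$. It is $1-\frac1b>1-\frac1a$ to $e_i+\bar f$, and at least $3-\frac1a$ to every other candidate. The squared distance from a star point $h_g+y_{g,l}$ is $0$ to itself, $w$ to $h_g$, and at least $2w$ to every other candidate.

Now swap $r\le p$ centres of $S$ for centres of $O$. The only data points that become cheaper are the inserted star points, and they save at most $rw$ in total. On the other hand, each removed centre adds at least $w$ to the cost:

- If $\bar e+f_j$ is removed, there are at least $a-p$ indices $i$ for which $e_i+\bar f$ is not inserted. Each corresponding point $e_i+f_j$ pays at least $2$ more.
- If $h_g$ is removed, at least one of its $p+1$ star points is not inserted. That point pays at least $w$ more.

Different removed centres account for different data points, so these increases total at least $rw$. Thus $S$ is p-stable.

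Finally,

$$\frac{C(S)}{C(O)}=\frac{b(a-1)+q(p+1)w}{a(b-1)}\;\longrightarrow\;\frac{p(a-1)+2(p+1)(a-p)}{ap}\qquad\text{as } q\to\infty.$$

The limit tends to $3+\frac2p$ as $a\to\infty$. The optimum costs at most $C(O)$, so taking first $a$ and then $q$ large enough gives the required ratio.

## References

[1] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. In *ACM-SIAM Symposium on Discrete Algorithms*, pages 1027–1035, 2007.

[2] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing*, 33(3):544–562, 2004.

[3] L. Beretta, V. Cohen-Addad, S. Lattanzi, and N. Parotsidis. Multi-swap k-means++. In *Advances in Neural Information Processing Systems*, 2023. arXiv:2309.16384.

[4] R.-D. Buhai, V. Cohen-Addad, H. Fleischmann, A. Gupta, A. Jubés Monforte, M. R. Pittu, M. Stouras, O. Svensson, and L. Vogl. A better-than-2 approximation for k-median, Part II: Stable instances. arXiv:2610.17172, 2026.

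[5] D. Choo, C. Grunau, J. Portmann, and V. Rozhoň. k-means++: Few more steps yield constant approximation. In *International Conference on Machine Learning*, 2020. arXiv:2002.07784.

[6] A. Gupta and K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.

[7] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry: Theory and Applications*, 28:89–112, 2004.

[8] S. Lattanzi and C. Sohler. A better k-means++ algorithm via local search. In *International Conference on Machine Learning*, PMLR 97, pages 3662–3671, 2019.

[9] N. Tatti. Approximation bound for K-means clustering of binary data. Manuscript.
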